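# Linear Decision Rules for Disjoint Bilinear Optimization: The Sharp Gap Exponent for Polynomially Many Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how far linear decision rules can be from the optimal value of a disjoint bilinear problem with compact convex feasible sets. Zhen et al. (2022) proved that, if one set is polyhedral, these rules give the same lower bound as a reformulation-linearization relaxation. We give a conic version of this equivalence and complement it with a reverse inequality. Suppose that both sets are described by linear, second-order cone or semidefinite constraints of total size at most $m$, and that the objective matrix has rank $r$. Then the gap between the common bound and the optimal value is $O(r^{3/4}\sqrt{\log m})$ times the range of the objective. No symmetry or sign assumption is needed. The exponent is optimal: for every $\epsilon>0$ and all large $n$, there are instances over polytopes in $\mathbb R^n$ with at most $8n$ inequalities whose gap is at least $n^{3/4-\epsilon}$ times the range. For polynomially many constraints, the worst case thus lies strictly between the order $\sqrt n$ known for boxes and the order $n$ known for arbitrary convex sets.

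*Key words:* bilinear optimization, linear decision rules, reformulation-linearization technique, worst-case analysis.

## 1. Introduction

Given nonempty compact convex sets $\mathcal X\subseteq\mathbb R^{n_x}$ and $\mathcal Y\subseteq\mathbb R^{n_y}$ and a matrix $Q\in\mathbb R^{n_x\times n_y}$, we consider the problem

$$
v_{\rm BO}=\min_{x\in\mathcal X,\ y\in\mathcal Y}\ x^\top Qy. \tag{BO}
$$

Two lower bounds on $v_{\rm BO}$ are widely used. The first dualizes over $y$ and restricts the resulting wait-and-see variables to linear decision rules (Ben-Tal et al. 2004). The second multiplies the constraints of the two sets and linearizes the products (Sherali and Alameddine 1992). Building on Ardestani-Jaafari and Delage (2021), Zhen et al. (2022, Theorem 1) show that the two bounds coincide when $\mathcal Y$ is a polytope.

That theorem does not say how much the common bound loses. We measure the loss against the range of the objective,

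$$
R=\max_{x\in\mathcal X,\,y\in\mathcal Y}x^\top Qy-v_{\rm BO}.
$$

The case of no loss is now understood. Using Aubrun et al. (2021), Leclère (2026) shows that, for polytopal $\mathcal Y$, linear decision rules are exact for all separately affine objectives if and only if one of the sets is a simplex. Zeiss et al. (2026) give a hierarchy of tighter relaxations with error $O(k^{-1/2})$ at level $k$, where the constant depends on the sets.

Quantitative results for the first level are of two kinds. For arbitrary convex sets, the worst case is linear in the dimension (Lami et al. 2018; see also Leclère 2026, Example 2). Better bounds require special structure. The gap of the McCormick relaxation over boxes has order $\sqrt n$ (Boland et al. 2017). Bertsimas and Goyal (2012) obtain a square-root bound under nonnegativity assumptions, and El Housni et al. (2024) a polylogarithmic bound for packing polytopes. We know of no sublinear bound for general polytopes with polynomially many facets, and of no such instance whose gap has an exponent above $1/2$.

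Our contributions are the following.

1. We extend the equivalence of Zhen et al. (2022) to compact sets $\mathcal Y$ given by a conic constraint (Theorem 1). This is a short duality argument, and it sets the scope of the next result.

2. We make the equivalence two-sided (Theorem 2). If $\mathcal X$ and $\mathcal Y$ are given by linear, second-order cone or semidefinite constraints of total sizes $m_x$ and $m_y$, and $r=\operatorname{rank}Q$, then the decision rule value $v_{\rm LDR}$ and the relaxation value $v_{\rm CR}$ satisfy
$$
v_{\rm BO}-3.2\,r^{3/4}\big(\ln(2em_x)\ln(2em_y)\big)^{1/4}R\ \le\ v_{\rm LDR}=v_{\rm CR}\ \le\ v_{\rm BO}.
$$

3. We show that the exponent $3/4$ cannot be lowered, even for two polytopes with linearly many constraints (Theorem 3).

In §2, we prove the equivalence. The guarantee is derived in §3, and the worst-case instances are constructed in §4. Appendix A contains a probabilistic lemma used in §4.

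**Notations and definitions.** We write $[d]=\{1,\dots,d\}$ and $\langle Q,\gamma\rangle=\operatorname{tr}(Q^\top\gamma)$. Unmarked norms are Euclidean for vectors and spectral for matrices, and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. A linear inequality has *size* one. A second-order cone constraint in $\mathbb R^s$ and a linear matrix inequality of order $s$ have size $s$. Any auxiliary variables in a description are counted as components of $x$ or $y$.

We use the following standard results.

* **Conic duality** (Rockafellar 1970, Theorem 30.4). A linear problem over a closed convex cone whose feasible set is nonempty and bounded has no duality gap. The dual supremum need not be attained.
* **Matrix series** (Tropp 2015, Theorem 4.1.1). Let $B=\sum_l g_lB_l$, with fixed $m\times m$ matrices $B_l$ and independent standard Gaussians or uniform signs $g_l$. Let $\nu=\max\{\|\sum_lB_lB_l^\top\|,\|\sum_lB_l^\top B_l\|\}$. Then $\mathbb P(\|B\|\ge s)\le 2me^{-s^2/(2\nu)}$ and $\mathbb E\|B\|\le\sqrt{2\nu\ln(2m)}$.
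* **The $\pi/2$ inequality** (Nesterov 1998). If $B\succeq0$ and $\|u_l\|\le1$, then $\sum_{l,l'}B_{ll'}\langle u_l,u_{l'}\rangle\le\frac\pi2\max_{\varepsilon_l=\pm1}\varepsilon^\top B\varepsilon$.

## 2. Bilinear problems and conic recourse

Throughout, $\mathcal Y=\{y\mid Ay-b\in\mathcal K\}$, where $\mathcal K$ is a closed convex pointed cone with dual cone $\mathcal K^*$. Since $\mathcal Y$ is nonempty and compact, $Ay\in\mathcal K$ implies $y=0$. In particular, $A$ is injective.

### 2.1. Linear decision rules

By conic duality applied for each fixed $x$, problem (BO) has the same value as the two-stage robust problem

$$
\sup_{\tau,\,z(\cdot)}\big\{\tau\ \big|\ \tau\le b^\top z(x),\ \ A^\top z(x)=Q^\top x,\ \ z(x)\in\mathcal K^*\quad\forall x\in\mathcal X\big\}. \tag{RO}
$$

Let $v_{\rm LDR}$ be the supremum in (RO) over the linear decision rules $z(x)=z^0+Zx$.

### 2.2. Relationship with reformulation-linearization

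Let $\mathcal S$ be the convex cone generated by the matrices $\binom1x\sigma^\top$ with $x\in\mathcal X$ and $\sigma\in\mathcal K$. It is closed, because $\mathcal X$ is compact and $\mathcal K$ has a compact base. Replacing $xy^\top$ by $\gamma$ in the valid constraint $\binom1x(Ay-b)^\top\in\mathcal S$ gives

$$
v_{\rm CR}=\min_{x\in\mathcal X,\,y,\,\gamma}\left\{\langle Q,\gamma\rangle\ \middle|\ \begin{pmatrix}(Ay-b)^\top\\ \gamma A^\top-xb^\top\end{pmatrix}\in\mathcal S\right\}. \tag{CR}
$$

If $\mathcal K$ is the nonnegative orthant, the constraint says that each column lies in $\{(s,sx')\mid s\ge0,\ x'\in\mathcal X\}$. These are the perspective constraints of Zhen et al. (2022). If $\mathcal X$ is polyhedral as well, (CR) requires $x\in\mathcal X$, $y\in\mathcal Y$, and nonnegativity of the linearized product of each constraint of $\mathcal X$ with each constraint of $\mathcal Y$. For non-polyhedral $\mathcal K$, we make no claim that (CR) is tractable.

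A feasible point $(x_0,y_0,\gamma)$ of (CR) comes with finitely many $x_l\in\mathcal X$ and $\sigma_l\in\mathcal K\setminus\{0\}$. Putting $C=\gamma-x_0y_0^\top$ and $v_l=x_l-x_0$, we have

$$
\sigma_0:=Ay_0-b=\sum_l\sigma_l,\qquad CA^\top=\sum_lv_l\sigma_l^\top. \tag{1}
$$

In particular, $y_0\in\mathcal Y$. Since $A$ is injective, the range of $C$ lies in the span of the $v_l$.

**Theorem 1.** *If $\mathcal X$ and $\mathcal Y$ are nonempty, compact and convex, and $\mathcal K$ is a closed convex pointed cone, then $v_{\rm LDR}=v_{\rm CR}\le v_{\rm BO}$.*

*Proof.* Taking $\gamma=xy^\top$ shows that $v_{\rm CR}\le v_{\rm BO}$.

Next, take a feasible point of (CR) and a feasible pair $(\tau,z)$ with $z$ affine. We have $A^\top Zv_l=Q^\top v_l$ for every $l$, and hence $A^\top ZC=Q^\top C$. By (1),

$$
0\le\sum_lz(x_l)^\top\sigma_l=z(x_0)^\top\sigma_0+\operatorname{tr}(ZCA^\top)=\langle Q,\gamma\rangle-b^\top z(x_0)\le\langle Q,\gamma\rangle-\tau .
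$$

Thus $v_{\rm LDR}\le v_{\rm CR}$.

For the converse, note that (1) and the pointedness of $\mathcal K$ make the feasible set of (CR) bounded. The dual cone of $\mathcal S$ consists of the affine maps $z$ with $z(\mathcal X)\subseteq\mathcal K^*$. By conic duality, there are values $\tau$ arbitrarily close to $v_{\rm CR}$ for which such a map and an affine function $h\ge0$ on $\mathcal X$ satisfy

$$
\langle Q,\gamma\rangle-\tau=(z^0)^\top(Ay-b)+\langle Z^\top,\gamma A^\top-xb^\top\rangle+h(x)
$$

identically in $(x,y,\gamma)$. Substituting $\gamma=xy^\top$ and comparing coefficients in $y$ gives $A^\top z(x)=Q^\top x$ and $b^\top z(x)=\tau+h(x)$. Hence $v_{\rm LDR}\ge\tau$. □

**Example 1.** Let $\mathcal X$ be the unit $\ell_1$-ball, $\mathcal Y=[-1,1]^n$ with its $2n$ inequalities, and $Q=I$. Then $v_{\rm BO}=-1$ and $R=2$, while $(0,0,-I)$ is feasible for (CR) with value $-n$. A sublinear guarantee therefore needs an assumption on the sets. Here $\mathcal X$ has $2^n$ facets. □

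## 3. A guarantee for linear decision rules

In §3.1, we define the constant through which the feasible sets enter our bound. The bound is proved in §3.2.

### 3.1. Type constants of feasible sets

The *type-2 constant* of a normed space $E$ is the least $\kappa\ge1$ such that

$$
\mathbb E\Big\|\sum_lg_lu_l\Big\|_E^2\le\kappa^2\sum_l\|u_l\|_E^2
$$

for all finite families $u_l\in E$, where the $g_l$ are independent standard Gaussians. For a closed convex set $S$ containing no line and a point $c\in S$, the set $S_c=\{v\mid c\pm v\in S\}$ is the unit ball of a norm on its span. Let $\kappa(S)$ be the supremum of the type-2 constants of these norms over $c\in S$.

**Lemma 1.** *If $S$ is described by linear, second-order cone and semidefinite constraints of total size $m$, then $\kappa(S)^2\le2\ln(2em)$.*

*Proof.* Using arrow matrices and block-diagonal sums, write $S=\{u\mid F_0+F(u)\succeq0\}$ with $F$ linear and of order $m$. Put $F_c=F_0+F(c)$. Then $S_c=\{v\mid -F_c\preceq F(v)\preceq F_c\}$. The associated norm is $\|F_c^{-1/2}F(v)F_c^{-1/2}\|$, with inverses taken on the range of $F_c$. Integrating the tail bound for matrix series gives the claim. □

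The next lemma is the factorization theorem of Kwapień and Maurey (see Pisier 1986). A closely related semidefinite bound is due to Nemirovski et al. (1999). We include the proof.

**Lemma 2.** *Let $E_1,E_2$ be finite-dimensional normed spaces with type-2 constants at most $\kappa_1,\kappa_2$, and let $E\subseteq E_2$ be a subspace. Let $\beta$ be a bilinear form on $E_1\times E$ of norm at most one. For every $\Lambda>\kappa_1\kappa_2$, there are Euclidean norms $|\cdot|_i\le\|\cdot\|_{E_i}$ on $E_i$ such that $|\beta(v,w)|\le\Lambda|v|_1|w|_2$.*

*Proof.* Let $\mathcal P_i$ be the compact convex set of positive semidefinite quadratic forms that are at most one on the unit ball of $E_i$. Take a centered Gaussian vector $g$ in $E_i$, and put $s=\max_{P\in\mathcal P_i}\mathbb EP(g)$.

By separation, the covariance of $g$ is dominated in the semidefinite order by $s\sum_l\mu_lu_lu_l^\top$, for some points $u_l$ of the unit ball and convex weights $\mu_l$. Jensen's inequality then gives $\mathbb E\|g\|_{E_i}^2\le\kappa_i^2s$. Consequently, every centered Gaussian vector $(g,h)$ in $E_1\times E$ satisfies

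$$
2\,\mathbb E\beta(g,h)\le\frac{\kappa_2}{\kappa_1}\mathbb E\|g\|_{E_1}^2+\frac{\kappa_1}{\kappa_2}\mathbb E\|h\|_{E_2}^2\le\kappa_1\kappa_2\max_{P_i\in\mathcal P_i}\mathbb E\big[P_1(g)+P_2(h)\big].
$$

By the minimax theorem over covariances of trace one, a single pair $(P_1,P_2)$ works for all covariances. Covariances of rank one give $2\beta(v,w)\le\kappa_1\kappa_2(P_1(v)+P_2(w))$. Rescaling $v$ against $w$ yields $|\beta(v,w)|\le\kappa_1\kappa_2\sqrt{P_1(v)P_2(w)}$. Finally, mix each $P_i$ with a small weight of a positive definite member of $\mathcal P_i$. □

### 3.2. The reverse inequality

The loss of (CR) is controlled by the trace of a linear operator. This operator need not have small Hilbert–Schmidt norm, but its square does. Passing to a power in this way is a standard device in eigenvalue estimates (König 1986).

**Theorem 2.** *Under the assumptions of Theorem 1, with $r=\operatorname{rank}Q$,*

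$$
v_{\rm BO}-v_{\rm LDR}=v_{\rm BO}-v_{\rm CR}\le\tfrac94\sqrt{\kappa(\mathcal X)\,\kappa(\mathcal K)}\ r^{3/4}R .
$$

*In particular, if $\mathcal X$ and $\mathcal K$ are described by linear, second-order cone and semidefinite constraints of total sizes $m_x$ and $m_y$, the gap is at most $3.2\,(\ln(2em_x)\ln(2em_y))^{1/4}r^{3/4}R$.*

*Proof.* The second claim follows from the first and Lemma 1. Since $2(\pi/2)^{1/4}<9/4$, by homogeneity in $Q$ it suffices to prove that $2R\le1$ implies

$$
v_{\rm BO}-v_{\rm CR}\le(\pi/2)^{1/4}\sqrt{\kappa(\mathcal X)\kappa(\mathcal K)}\,r^{3/4}.
$$

Take a feasible point $(x_0,y_0,\gamma)$ of (CR) with the representation (1), and put $T=CQ^\top$. Then

$$
\langle Q,\gamma\rangle=x_0^\top Qy_0+\operatorname{tr}T\ge v_{\rm BO}-|\operatorname{tr}T|,
$$

so we must bound $|\operatorname{tr}T|$. Expanding into four objective values shows that

$$
|(x-x_0)^\top Q(y-y_0)|\le2R\le1\qquad\forall x\in\mathcal X,\ y\in\mathcal Y. \tag{2}
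$$

*Step 1: two normed spaces.* Let $V$ and $F$ be the normed spaces with unit balls $\mathcal X_{x_0}$ and $\mathcal K_{\sigma_0}$.

The range of $A$ meets $\mathcal K$ only at the origin, so there is a $\zeta\in\operatorname{int}\mathcal K^*$ with $A^\top\zeta=0$. By (1), $\sum_l(\zeta^\top\sigma_l)v_l=0$, and all the coefficients are positive. A small positive multiple of each $-v_l$ therefore lies in $\mathcal X-x_0$. Hence $v_l\in V$, and the range of $T$ lies in $V$. From now on we view $T$ as an operator on $V$, which does not change its trace.

For all signs $\varepsilon_l$, we have $\sigma_0\pm\sum_l\varepsilon_l\sigma_l\in\mathcal K$. Hence $\sigma_l\in F$ and

$$
\Big\|\sum_l\varepsilon_l\sigma_l\Big\|_F\le1. \tag{3}
$$

Put $W=\{w\mid Aw\in F\}$. By (1), $W$ contains the range of $C^\top$. If $\|Aw\|_F\le1$, then $y_0\pm w\in\mathcal Y$. So (2) gives $|v^\top Qw|\le\|v\|_V\|Aw\|_F$ on $V\times W$.

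*Step 2: $T$ maps $\mathcal X-x_0$ into the unit ball of $V$.* Let $v\in\mathcal X-x_0$ and $u=\pm Q^\top v$. By (2), $u^\top(y-y_0)\ge-1$ on $\mathcal Y$. For each $\epsilon>0$, conic duality gives a $z\in\mathcal K^*$ with $A^\top z=u$ and $z^\top\sigma_0\le1+\epsilon$. Then

$$
Cu=\sum_l(z^\top\sigma_l)v_l\in(1+\epsilon)(\mathcal X-x_0).
$$

Letting $\epsilon\to0$ gives $\pm Tv\in\mathcal X-x_0$. In particular,

$$
\|Tv_l\|_V\le1\qquad\text{for all }l. \tag{4}
$$

*Step 3: factoring $T^2$.* Fix $\Lambda>\kappa(\mathcal X)\kappa(\mathcal K)$. Apply Lemma 2 to the form $(v,Aw)\mapsto v^\top Qw$, and equip $V$ and $F$ with the resulting inner products. There is then a linear map $J:V\to F$ of Euclidean operator norm at most $\Lambda$ such that $\langle Jv,Aw\rangle=v^\top Qw$ for all $w\in W$. For any vector $a$,

$$
a^\top Tv=v^\top QC^\top a=\langle Jv,AC^\top a\rangle=\sum_l\langle Jv,\sigma_l\rangle\,a^\top v_l .
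$$

Thus $Tv=\sum_l\langle Jv,\sigma_l\rangle v_l$. It follows that $T^2=BJ$, where $B\sigma=\sum_l\langle\sigma,\sigma_l\rangle Tv_l$. The Euclidean norms are dominated by the original ones, so (3), (4) and the $\pi/2$ inequality give

$$
\|B\|_{\rm HS}^2=\sum_{l,l'}\langle\sigma_l,\sigma_{l'}\rangle\langle Tv_l,Tv_{l'}\rangle\le\frac\pi2 .
$$

*Step 4: eigenvalues.* The operator $T$ has at most $r$ nonzero complex eigenvalues $\lambda_i$, counted with multiplicity. Schur's inequality gives $\sum_i|\lambda_i|^4\le\|T^2\|_{\rm HS}^2\le\pi\Lambda^2/2$. By Hölder's inequality,

$$
|\operatorname{tr}T|\le r^{3/4}(\pi\Lambda^2/2)^{1/4}.
$$

Letting $\Lambda$ decrease to $\kappa(\mathcal X)\kappa(\mathcal K)$ completes the proof. □

**Remark 1.** Step 2 alone gives $|\lambda_i|\le1$, and so recovers the linear bound $2rR$ for arbitrary sets.

**Remark 2.** If $\mathcal X$ is symmetric about a point $c$, one can take $\mathcal X-c$ as the unit ball of $V$. The $v_l$ then have norm at most two, and Step 3 applies to $T$ itself. The gap is $O(\kappa(\mathcal X)\kappa(\mathcal K)\sqrt r\,R)$ in this case. The next section shows that this improvement is impossible without symmetry.

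## 4. Worst-case instances

**Theorem 3.** *For every $\epsilon>0$ and all sufficiently large $n$, there is an instance of (BO) in which $\mathcal X=\mathcal Y\subseteq\mathbb R^n$ is a polytope given by at most $8n$ linear inequalities, $R>0$, $v_{\rm BO}=-R/2$, and*

$$
v_{\rm BO}-v_{\rm LDR}=v_{\rm BO}-v_{\rm CR}\ge n^{3/4-\epsilon}R .
$$

The construction uses a singular $N\times N$ matrix $M$ with roughly $\sqrt N$ nonzero entries per column. Its sparsity allows a large multiple of $M$ to satisfy the linearized products in (CR). On the other hand, the concentrated vectors in its range turn out to be close to short combinations of its columns, and this keeps the true objective small.

We construct $M$ in §4.1, describe its range in §4.2, and define the instance in §4.3.

### 4.1. A sum of commuting sparse matrices

Fix an integer $k\ge50$. Let $t$ be a power of two that is sufficiently large in terms of $k$, and put

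$$
q=t^k,\qquad N=q^2,\qquad d=2\Big\lfloor\frac{t-1}{2k}\Big\rfloor,\qquad\delta=t^{-50}.
$$

Let $G$ be the additive group of polynomials over $\mathbb F_t$ of degree less than $2k$, so that $|G|=N$. Let $\omega$ generate $\mathbb F_t^*$. For $i\in[d]$, define

$$
\pi_i:G\to\mathbb F_t^k,\qquad\pi_i(a)=\big(a(\omega^{ik}),a(\omega^{ik+1}),\dots,a(\omega^{ik+k-1})\big),
$$

and let $H_i=\ker\pi_i$. The $dk$ evaluation points are distinct. By interpolation, $|H_i|=q$ and $G=H_i\oplus H_j$ whenever $i\ne j$.

The maps $\pi_i$ form a folded Reed–Solomon code. The following list-recovery bound is proved by the method of Guruswami and Rudra (2008) and Guruswami et al. (2009).

**Lemma 3.** *If $1\le\rho\le q/t^2$ and $S_1,\dots,S_d\subseteq\mathbb F_t^k$ have at most $\rho$ elements each, then $I=\bigcap_i\pi_i^{-1}(S_i)$ has at most $t^3\rho$ elements.*

*Proof.* Put $h=\lfloor d/(2k^2)\rfloor\ge t/(4k^3)$. Let $j$ be the least integer with $h^j>d\rho$. For large $t$ we have $h^k\ge q/t>d\rho$, so $1\le j\le k$.

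By counting coefficients, there is a nonzero polynomial $P$ in $j$ variables, of degree less than $h$ in each, that vanishes on the first $j$ coordinates of every point of $\bigcup_iS_i$. For $a\in I$, the univariate polynomial

$$
P\big(a(s),a(\omega s),\dots,a(\omega^{j-1}s)\big)
$$

has degree less than $2k^2h\le d$ and vanishes at the $d$ points $s=\omega^{ik}$. It is therefore zero.

Choose $\theta$ in an extension field with $\theta^{t-1}=\omega$. Then $\theta^{t^i}=\omega^i\theta$, so $\theta$ has degree $t-1$ over $\mathbb F_t$. Hence $a\mapsto a(\theta)$ is injective on $G$, and $a(\omega^i\theta)=a(\theta)^{t^i}$. Thus every $a(\theta)$ with $a\in I$ is a root of $P(s,s^t,\dots,s^{t^{j-1}})$. This polynomial is nonzero and has degree less than $t^j$, because $h\le t$. We conclude that

$$
|I|<t^j\le(4k^3)^kh^j\le t\cdot h\cdot d\rho\le t^3\rho.\qquad□
$$

All characters of $G$ take values $\pm1$. For a character $\chi$, let $\chi_i$ be its restriction to $H_i$. Assign a sign $\varepsilon_i(\xi)$ to each character $\xi$ of each $H_i$, and define matrices on $\mathbb R^G$ by

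$$
U_i\chi=\varepsilon_i(\chi_i)\chi,\qquad U_S=\prod_{i\in S}U_i,\qquad M=U_1+\dots+U_d .
$$

The $U_i$ are symmetric, they commute, and $U_i^2=\mathrm{Id}$. Their entries are

$$
U_i(a,a')=\begin{cases}q^{-1}\sum_\xi\varepsilon_i(\xi)\,\xi(a-a')&\text{if }\pi_i(a)=\pi_i(a'),\\0&\text{otherwise.}\end{cases} \tag{5}
$$

Let $\Pi$ be the orthogonal projector onto $\ker M$. Put $p=2^{-d}\binom d{d/2}$, so that $p\ge1/t$, and define

$$
\Pi_{ii}=p\,\mathrm{Id},\qquad\Pi_{ij}=p\Big(\mathrm{Id}-\frac{U_iU_j}{d-1}\Big)\quad(i\ne j).
$$

We call $f\in\mathbb R^G$ *$i$-sparse* if it is supported on at most $\delta q$ cosets of $H_i$.

**Lemma 4.** *The signs can be chosen so that the following hold.*

*(a) The entries of each $U_i$ are at most $t/\sqrt q$ in absolute value. For $2\le|S|\le5$, those of $U_S$ are at most $t/q$.*

*(b) $\operatorname{rank}M\ge2N/3$.*

*(c) If $f$ is $i$-sparse and $f'$ is $j$-sparse, then $|\langle f,(\Pi-\Pi_{ij})f'\rangle|\le dt^{-6}\|f\|\|f'\|$.*

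*(d) If $i,j,l$ are distinct and $z$ is $l$-sparse, then $|\langle z,U_iU_jz\rangle|\le t^{-6}\|z\|^2$.*

*Proof.* Choose the signs independently and uniformly. We show that each property holds with probability tending to one as $t\to\infty$.

(a) By (5) and Hoeffding's inequality, an entry of $U_i$ violates its bound with probability at most $2e^{-t/2}$.

For $|S|\ge2$, pick distinct $i,j\in S$ and condition on the signs with other indices. The map $\chi\mapsto(\chi_i,\chi_j)$ is bijective, so an entry of $U_S$ has the form

$$
q^{-2}\sum_\xi\varepsilon_i(\xi)\sum_{\xi'}\varepsilon_j(\xi')c(\xi,\xi'),\qquad|c(\xi,\xi')|=1.
$$

Apply Hoeffding's inequality first to the inner sums and then to the outer sum. Except with probability $2(q+1)e^{-t/2}$, the inner sums are at most $\sqrt{tq}$ and the outer sum is at most $tq$ in absolute value. The number of entries is polynomial in $t$, so a union bound applies.

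(b) The expected dimension of $\ker M$ is $pN$, and $p\to0$. Apply Markov's inequality.

(c) and (d). We have $\Pi=\varphi(U_1,\dots,U_d)$, where $\varphi$ is the indicator of $\{e\in\{\pm1\}^d\mid\sum_le_l=0\}$. For uniform $e$,

$$
\mathbb E[\varphi\mid e_i]=p,\qquad\mathbb E[\varphi\mid e_i,e_j]=p\Big(1-\frac{e_ie_j}{d-1}\Big)\quad(i\neq j).
$$

Reveal the remaining coordinates one at a time. Each martingale increment is $e_l$ times a function of the other coordinates that is bounded by one. Therefore

$$
\Pi-\Pi_{ij}=\sum_{l\notin\{i,j\}}U_lW_l,
$$

where $\|W_l\|\le1$ and $W_l$ is a function of the $U_{l'}$ with $l'\ne l$.

Both (c) and (d) thus follow from at most $2d^3$ bounds of the form

$$
|\langle f,U_lWf'\rangle|\le t^{-6}\|f\|\|f'\|\quad\text{for all $i$-sparse $f$ and $j$-sparse $f'$}, \tag{6}
$$

where $l\notin\{i,j\}$ and $W$ is a contraction that is a function of the $U_{l'}$ with $l'\ne l$.

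To prove (6), use $G=H_l\oplus H_i$ to regard $f$ as the map $x:H_l\to\mathbb R^{H_i}$ with $x(s)=(f(s+s'))_{s'\in H_i}$. This map has at most $\delta q$ nonzero values. Put $\hat x(\xi)=q^{-1/2}\sum_s\xi(s)x(s)$. This is the coordinate vector, in a fixed orthonormal basis, of the projection of $f$ onto $E_\xi=\operatorname{span}\{\chi\mid\chi_l=\xi\}$. Define $y$ from $f'$ in the same way, using $H_j$.

The matrix $W$ preserves $E_\xi$, and $U_l$ acts on $E_\xi$ as the scalar $\varepsilon_l(\xi)$. Hence

$$
\langle f,U_lWf'\rangle=\sum_\xi\varepsilon_l(\xi)\langle\hat x(\xi),W_\xi\hat y(\xi)\rangle,
$$

with contractions $W_\xi$ that do not depend on $\varepsilon_l$. By Lemma 7 in Appendix A, (6) fails with probability at most $t^{-4}$. The total failure probability is at most $2/t$. □

We fix such signs for the rest of this section.

### 4.2. Concentrated vectors in the range

The next lemma says that a sparse vector close to the range of $M$ is close to a combination of specific columns. It is analogous to the robustness properties of tensor codes (see Panteleev and Kalachev 2022).

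**Lemma 5.** *Let $S_1,\dots,S_d\subseteq\mathbb F_t^k$ have at most $\delta q$ elements each, and put $I=\bigcap_i\pi_i^{-1}(S_i)$.*

*(a) If $z$ is supported on $I$, then $\|Mz\|\ge\|z\|$.*

*(b) If $f$ is supported on $\bigcup_i\pi_i^{-1}(S_i)$, then $\|f-Mz\|\le t^2\|\Pi f\|$ for some $z$ supported on $I$.*

*Proof.* (a) The vector $z$ is $l$-sparse for every $l$. Lemma 4(d) gives $\|Mz\|^2\ge(d-d^2t^{-6})\|z\|^2\ge\|z\|^2$.

(b) By (5), every vector in the subspace $M\mathbb R^I$ is supported on $\bigcup_i\pi_i^{-1}(S_i)$. Such vectors are also annihilated by $\Pi$. After subtracting a projection, we may therefore assume that $f\perp M\mathbb R^I$, and we must show that $\|f\|\le t^2\|\Pi f\|$.

Write $f=\sum_if_i$, where the $f_i$ have disjoint supports and $f_i$ is supported on $\pi_i^{-1}(S_i)$. Then $z_i=U_if_i$ is supported on $\pi_i^{-1}(S_i)$ as well. Put $\bar z=\frac1d\sum_iz_i$ and $\Delta=\sum_i\|z_i-\bar z\|^2$. Since $\langle f_i,f_j\rangle=0$ for $i\ne j$,

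$$
\sum_{i,j}\langle f_i,\Pi_{ij}f_j\rangle=p\Big(\sum_i\|z_i\|^2-\frac1{d-1}\sum_{i\ne j}\langle z_i,z_j\rangle\Big)=\frac{pd}{d-1}\,\Delta .
$$

Lemma 4(c) and $(\sum_i\|f_i\|)^2\le d\|f\|^2$ now give

$$
\|\Pi f\|^2\ge t^{-1}\Delta-t^{-4}\|f\|^2. \tag{7}
$$

Let $z$ be the restriction of $\bar z$ to $I$. At each point outside $I$ some $z_i$ vanishes, so $\|\bar z-z\|^2\le\Delta$. Hence $\sum_i\|z_i-z\|^2\le(d+1)\Delta$. Using $f\perp Mz$, we obtain

$$
\|f\|^2\le\|f-Mz\|^2=\Big\|\sum_iU_i(z_i-z)\Big\|^2\le d(d+1)\Delta\le t^2\Delta .
$$

Together with (7), this gives $\|\Pi f\|^2\ge(t^{-3}-t^{-4})\|f\|^2\ge t^{-4}\|f\|^2$. □

**Lemma 6.** *Let $w_1,\dots,w_d$ be probability vectors on $\mathbb F_t^k$. If $\Pi f=0$ and $|f(a)|\le\sum_iw_i(\pi_i(a))$ for all $a\in G$, then*

$$
f=\sqrt q\,Mz+g\qquad\text{with}\qquad\|z\|_1\le t^5,\quad\|g\|\le t^{28}.
$$

*Proof.* For $\rho\in\{1,2,4,\dots,\delta q\}$, put $S_i^\rho=\{c\mid w_i(c)>1/\rho\}$ and $I_\rho=\bigcap_i\pi_i^{-1}(S_i^\rho)$. We have $|S_i^\rho|<\rho$. The sets $I_\rho$ increase with $\rho$, and $I_1=\emptyset$. Lemma 3 gives $|I_\rho|\le t^3\rho$.

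Write $f=f'+f''$, where $f'$ is the restriction of $f$ to $\bigcup_i\pi_i^{-1}(S_i^\rho)$. Each coset has $q$ points, so

$$
\|f''\|\le\sum_i\Big(q\sum_{c\notin S_i^\rho}w_i(c)^2\Big)^{1/2}\le d\sqrt{q/\rho}.
$$

Moreover, $\Pi f'=-\Pi f''$. By Lemma 5(b), there is a $z_\rho$ supported on $I_\rho$ with

$$
\|f-\sqrt q\,Mz_\rho\|\le(t^2+1)d\sqrt{q/\rho}\le t^3\sqrt{q/\rho}.
$$

For $\rho\ge2$, Lemma 5(a) then gives $\|z_\rho-z_{\rho/2}\|\le3t^3/\sqrt\rho$. This difference is supported on $I_\rho$, so $\|z_\rho-z_{\rho/2}\|_1\le3t^{9/2}$.

There are at most $k\log_2t$ values of $\rho\ge2$, and $z_1=0$. Hence $z=z_{\delta q}$ satisfies $\|z\|_1\le t^5$, and the remainder has norm at most $t^3\delta^{-1/2}=t^{28}$. □

### 4.3. The instance

Let $M^+$ be the pseudoinverse of $M$, and put

$$
\Theta=M-(3d-2)M^+,\qquad D=M^2-(3d-2)\,\mathrm{Id}.
$$

The eigenvalues of $M$ are even integers in $[-d,d]$, so $\|\Theta\|\le3d\le t$. If $\Pi f=0$, then $M\Theta f=Df$. The coefficient $3d-2$ is chosen to cancel the terms of $M^3$ that equal a single $U_i$:

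$$
M\Theta M=DM=6\sum_{|S|=3}U_S .
$$

Since $D=\sum_{i\ne j}U_iU_j-(2d-2)\,\mathrm{Id}$, the matrix $DMD$ is a signed sum of at most $t^5$ matrices $U_S$ with $|S|\in\{1,3,5\}$. Lemma 4(a) therefore gives

$$
|(DM)(a,a')|\le t^4/q,\qquad|(DMD)(a,a')|\le t^6/\sqrt q . \tag{8}
$$

Let $\mathcal X=\mathcal Y$ be the polytope of all $(f,w_1,\dots,w_d)$ such that each $w_i$ is a probability vector on $\mathbb F_t^k$, $\Pi f=0$, and

$$
|f(a)|\le\sum_iw_i(\pi_i(a))\qquad\forall a\in G, \tag{9a}
$$

$$
|(Df)(a)|\le q^{-1/2}\qquad\forall a\in G. \tag{9b}
$$

For $x=(f,w)$ and $y=(f',w')$, the objective is $x^\top Qy=f^\top\Theta f'$.

*Proof of Theorem 3.* We first bound the range. Decompose $f=\sqrt qMz+g$ and $f'=\sqrt qMz'+g'$ by Lemma 6. Then

$$
f^\top\Theta f'=\sqrt q\,z^\top Df'+\sqrt q\,(M\Theta g)^\top z'+g^\top\Theta g' .
$$

By (8) and (9b), the entries of $M\Theta g=Df-\sqrt q\,DMz$ are at most $(1+t^9)q^{-1/2}$ in absolute value. Hence

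$$
|f^\top\Theta f'|\le t^5+(1+t^9)t^5+t^{57}\le t^{58}/2 .
$$

Thus $R\le t^{58}$. The polytope is invariant under $f\mapsto-f$, so $v_{\rm BO}=-R/2$.

Next, we construct a feasible point of (CR). Let $c_1,\dots,c_d$ be independent and uniform in $\mathbb F_t^k$. Let $\tilde x\in\mathcal X$ be the random point with $f=0$ and $w_i$ equal to the point mass at $c_i$. Put $x=y=\mathbb E\tilde x$. Obtain $\gamma$ from $\mathbb E[\tilde x\tilde x^\top]$ by adding $\alpha M$ to the $(f,f')$ block, where $\alpha=t^{-6}q^{-1/2}$.

The linearized product of two constraints $\ell\ge0$ and $\ell'\ge0$ equals

$$
\mathbb E[\ell(\tilde x)\ell'(\tilde x)]+\alpha\,u^\top Mu', \tag{10}
$$

where $u$ and $u'$ are the coefficient vectors of $f$ in $\ell$ and $\ell'$. The first term is nonnegative. The second vanishes if either constraint does not involve $f$ or comes from $\Pi f=0$.

For the remaining products, with constraints indexed by $a$ and $a'$, put $\nu=|\{i\mid\pi_i(a)=\pi_i(a')\}|$. By (5), Lemma 4(a) and (8), the two terms of (10) satisfy the following bounds.

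| Constraints | First term is at least | Absolute value of second term is at most |
|---|---|---|
| (9a) and (9a) | $\nu/q$ | $t^{-5}\nu/q$ |
| (9a) and (9b), in either order | $d\,q^{-3/2}$ | $t^{-2}q^{-3/2}$ |
| (9b) and (9b) | $1/q$ | $1/q$ |

So $(x,y,\gamma)$ is feasible. Lemma 4(a) gives $\operatorname{tr}M^2\le Nd+d^2Nt/q\le N(d+1)$. With Lemma 4(b), we obtain

$$
v_{\rm CR}\le\alpha\big(\operatorname{tr}M^2-(3d-2)\operatorname{rank}M\big)\le\alpha N\big(\tfrac73-d\big)\le-t^{-6}N^{3/4}.
$$

In particular, $R>0$, since otherwise Theorem 2 would give $v_{\rm CR}=v_{\rm BO}=0$. Combining the two estimates,

$$
\frac{v_{\rm BO}-v_{\rm CR}}{R}\ge t^{-64}N^{3/4}-\frac12=N^{3/4-32/k}-\frac12 .
$$

The polytope has $N+dq\le2N$ variables. Counting each equality twice, it has $6N+dq+2d$ inequalities.

Given $\epsilon$, fix $k\ge50$ with $32/k<\epsilon$. Given a large $n$, take the largest power of two $t$ with $2t^{2k}\le n$, and pad the instance to dimension $n$ with variables fixed at zero. There are then at most $8n$ inequalities, and $N\ge n/(2\cdot4^k)$. The claimed bound follows for all sufficiently large $n$. □

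**Remark 3.** The instance can be put in the form with $x,y\ge0$ used by Zhen et al. (2022). Replace each $f(a)$ by $f(a)+d\sum_cw_1(c)$, which is nonnegative on $\mathcal X$. Neither this invertible linear substitution nor the redundant sign constraints change the value of (CR).

## 5. Conclusion and future research

Linear decision rules and the relaxation (CR) give the same bound for compact convex sets, also when the recourse is conic. Theorems 2 and 3 determine the worst-case exponent of this bound. For instances in dimension $n$ described by polynomially many linear constraints, and at least $8n$ allowed, the largest ratio of gap to range is $n^{3/4+o(1)}$. The same holds when second-order cone and semidefinite constraints of polynomial total size are admitted.

The upper and lower bounds still differ by a factor $n^{o(1)}$, and the instances of §4 rely on random signs. It would be of interest to close this difference, and to decide whether adding a semidefinite constraint on the second moments of $(x,y)$ lowers the exponent.

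## Appendix A. Random multipliers on sparse vectors

The following lemma is a vector-valued restricted isometry estimate. The use of Maurey's empirical method for such estimates follows Rudelson and Vershynin (2008). Scalar random convolutions are treated by Krahmer et al. (2014).

Let $t,k,q,\delta$ be as in §4.1, and let $H$ be an elementary abelian 2-group of order $q$. For $x:H\to\mathbb R^q$ and a character $\xi$, put $\hat x(\xi)=q^{-1/2}\sum_s\xi(s)x(s)$. Let $\mathcal B$ be the set of maps $x$ with $\sum_s\|x(s)\|^2\le1$ and at most $\delta q$ nonzero values.

**Lemma 7.** *Let $W_\xi$ be fixed $q\times q$ matrices of norm at most one, and let $\varepsilon(\xi)$ be independent uniform signs. If $t$ is sufficiently large in terms of $k$, then with probability at least $1-t^{-4}$,*

$$
\sup_{x,y\in\mathcal B}\Big|\sum_\xi\varepsilon(\xi)\langle\hat x(\xi),W_\xi\hat y(\xi)\rangle\Big|\le t^{-6}.
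$$

*Proof.* Put $L=\ln q$ and $\eta=t^{-7}$, so that $\delta\le\eta^7$. All implied constants below are absolute. By the Cauchy–Schwarz inequality, $\|\hat x(\xi)\|^2\le\delta$ for $x\in\mathcal B$.

*Step 1: locating the large coefficients.* Let $m\in[2/\delta,q]$ be a power of two. We claim that there is a family of $\exp(O(\delta mL^3))$ sets of characters, each of size $O(mL)$, with the following property: for every $x\in\mathcal B$, some member $A_m(x)$ contains all $\xi$ with $\|\hat x(\xi)\|^2>1/m$.

For uniform $\sigma\in\{\pm1\}^q$, put $x_\sigma(s)=\langle x(s),\sigma\rangle$. For each $\xi$, the Paley–Zygmund inequality gives $\hat x_\sigma(\xi)^2\ge\|\hat x(\xi)\|^2/2$ with probability at least $1/12$. Markov's inequality gives $\|x_\sigma\|>5$ with probability at most $1/25$. Hence there are $O(L)$ scalar functions $x_\sigma$, each of norm at most $5$, such that every $\xi$ in question has $|\hat x_\sigma(\xi)|>1/\sqrt{2m}$ for one of them.

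Each of these functions has $\ell_1$-norm at most $5\sqrt{\delta q}$. So $\hat x_\sigma$ is a convex combination of the $2q$ functions $\xi\mapsto\pm5\sqrt\delta\,\xi(s)$. By sampling and Hoeffding's inequality, some average $\psi$ of $O(\delta mL)$ of these functions is uniformly within $1/(5\sqrt m)$ of $\hat x_\sigma$.

The set $\{|\psi|>1/(2\sqrt m)\}$ contains every $\xi$ with $|\hat x_\sigma(\xi)|>1/\sqrt{2m}$. On this set $|\hat x_\sigma|>0.3/\sqrt m$, so by Parseval's identity it has at most $300m$ elements. There are $\exp(O(\delta mL^2))$ possible averages $\psi$. Unions of $O(L)$ such sets form the required family.

Let $A_{2q}(x)$ be the set of all characters. Given $x,y\in\mathcal B$, partition the characters into the sets

$$
\Xi_m=\big(A_m(x)\cup A_m(y)\big)\setminus\bigcup_{m'<m}\big(A_{m'}(x)\cup A_{m'}(y)\big),\qquad m=2/\delta,\,4/\delta,\dots,2q .
$$

Then $|\Xi_m|=O(mL)$, and

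$$
\|\hat x(\xi)\|^2\le2/m,\qquad\|\hat y(\xi)\|^2\le2/m\qquad\forall\xi\in\Xi_m. \tag{11}
$$

Summing a geometric series shows that $\Xi_m$ belongs to a fixed family of $\exp(O(\delta mL^3))$ sets.

*Step 2: grouping the supports.* Fix $m$ and a member $\Xi$ of this family. For $S\subseteq H$ with $|S|\le\delta q$, put

$$
\Phi_S=\big(q^{-1/2}\xi(s)\big)_{\xi\in\Xi,\,s\in S},\qquad\Gamma_S=\Phi_S\Phi_S^\top .
$$

Then $0\preceq\Gamma_S\preceq\mathrm{Id}$, and the diagonal entries of $\Gamma_S$ are at most $\delta$.

We use the matrix sampling bound of Tropp (2015, Corollary 6.2.1). For $J$ independent copies of a positive semidefinite matrix of order at most $q$, with norm at most $\beta$ and mean at most $\mathrm{Id}$, the average differs from the mean by $O(\sqrt{\beta L/J}+\beta L/J)$ in expected norm.

Apply this to $|S|\phi\phi^\top$, where $\phi$ is a uniformly chosen column of $\Phi_S$. The mean is $\Gamma_S$, and we may take $\beta=\delta|\Xi|$. So some average of $J=O(\eta^{-4}\delta mL^2)$ samples is within $\eta^2/2$ of $\Gamma_S$. At most $q^{J+1}$ such averages exist.

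The supports therefore split into $\exp(O(\eta^{-4}\delta mL^3))$ classes, in each of which the matrices $\Gamma_S$ differ by at most $\eta^2$. Their square roots differ by at most $\eta$, because $\|\Gamma^{1/2}-\Gamma'^{1/2}\|\le\|\Gamma-\Gamma'\|^{1/2}$ (Bhatia 1997, Theorem X.1.1).

*Step 3: concentration.* Fix also two classes, with representatives $S_0$ and $S_0'$. Let

$$
\Psi(\varepsilon)=\sup\Big|\sum_{\xi\in\Xi}\varepsilon(\xi)\langle\hat x(\xi),W_\xi\hat y(\xi)\rangle\Big|,
$$

where the supremum is over all $x,y\in\mathcal B$ that satisfy (11) on $\Xi$ and are supported on members of the respective classes.

If $x$ is supported on $S$, the polar decomposition of $\Phi_S$ gives $\hat x|_\Xi=(\Gamma_S^{1/2}\otimes\mathrm{Id})x^\circ$ with $\|x^\circ\|\le1$. The same holds for $y$. Let $b_\xi$ and $c_\xi$ be the columns of $\Gamma_{S_0}^{1/2}$ and $\Gamma_{S_0'}^{1/2}$. Then

$$
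\Psi\le2\eta+\Big\|\sum_{\xi\in\Xi}\varepsilon(\xi)\,(b_\xi c_\xi^\top)\otimes W_\xi\Big\| .
$$

We have $\|b_\xi\|^2,\|c_\xi\|^2\le\delta$, and both $\sum_\xi b_\xi b_\xi^\top$ and $\sum_\xi c_\xi c_\xi^\top$ are at most $\mathrm{Id}$. The variance parameter of the matrix series is therefore at most $\delta$, and

$$
\mathbb E\Psi\le2\eta+O(\sqrt{\delta L})\le3\eta .
$$

By (11), changing one sign changes $\Psi$ by at most $4/m$. The bounded differences inequality gives

$$
\mathbb P(\Psi>4\eta)\le\exp\big(-\eta^2m^2/(8|\Xi|)\big)\le\exp\big(-\Omega(\eta^2m/L)\big).
$$

The number of choices of $\Xi$ and of the two classes is $\exp(O(\eta^3mL^3))$. Since $\eta L^4\to0$ and $m\ge t^{50}$, a union bound shows that all the corresponding $\Psi$ are at most $4\eta$, except with probability $e^{-t}$.

There are $O(L)$ values of $m$. With probability at least $1-t^{-4}$, summing over the partition of Step 1 bounds the supremum in the lemma by $O(\eta L)\le t^{-6}$. □
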